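# Worst-Case $\mathcal L_p$ Gains of Event-Triggered Vehicle Platoons without a Maximum Transmission Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a relative-threshold event trigger guarantees for a vehicle platoon when no timer forces transmissions. We use the damped platoon model of Aguilera, Jaque, Peters and Maass, with bounded delays, and allow every schedule that transmits no later than the trigger demands. Suppose that the closed-loop poles lie to the left of $-1/h$, where $h$ is the headway, and that the threshold, delays and minimum inter-event time satisfy an explicit smallness condition. Then the platoon is $\mathcal L_1$ string stable with gain at most one, and its $\mathcal L_p$ gain over $N$ vehicles is $O(N^{1-1/p})$. Pairwise dissipation inequalities give only exponential bounds. With positive velocity damping, the exponent is sharp: for every stabilizing controller and every threshold, a schedule with early packets produces growth of at least this order under all sufficiently small delays. Without damping, a small-gain condition keeps the average energy per vehicle bounded.

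## 1. Introduction

In cooperative adaptive cruise control (CACC), each vehicle receives its predecessor's acceleration command over a wireless link. This feedforward signal permits short headways without amplifying disturbances along the platoon, which is the property of string stability (Ploeg et al., 2014). Event triggering reduces the load on the link by sending a new value only when the old one has become inaccurate (Dolk et al., 2017; Li et al., 2019).

Aguilera et al. (2026) recently studied such a platoon under random delays and added a velocity-damping coefficient $\alpha$ to the vehicle model. Their sender combines a static trigger of threshold $\sigma$ with a maximum allowable transmission interval (MATI). The parameter $\sigma$ does not appear in their stability conditions, which rest on the MATI. We ask what the trigger guarantees on its own, and whether the answer depends on $\alpha$.

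Existing methods do not settle this. Sample-and-hold error estimates (Cantoni et al., 2019) need bounded gaps between packets. Stochastic analyses (Acciani et al., 2019; Maass et al., 2024) prescribe the packet statistics. The dissipation inequality of Dolk et al. (2017), in the form used by Aguilera et al. (2026), can accommodate the trigger, but gives a gain $\sqrt{1+\epsilon}>1$ per vehicle. The resulting bound is exponential in $N$, and we know of no subexponential bound for this setting. Gain one in every $\mathcal L_p$ is known for linear time-invariant strings with nonnegative impulse response (Swaroop, 1994; Lunze, 2019). There are also $\mathcal L_p$ estimates for nonlinear controllers without a sampled link (Theodosis et al., 2026).

We study the worst case over all schedules that respect the trigger.

- With fast poles and a sufficiently accurate link, the $\mathcal L_1$ norm cannot increase along the string, and the $\mathcal L_p$ gain is $O(N^{1-1/p})$. For other stabilizing controllers, the latter bound holds up to a length that is exponentially large in the accuracy of the link (Theorem 1).
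- For every $\alpha>0$ and small delays, suitably timed early packets produce gains of at least order $N^{1-1/p}$ (Theorem 2).
- For $\alpha=0$, under a small-gain condition, the root-mean-square $\mathcal L_2$ gain is bounded (Theorem 3).

Thus a damped platoon can be string stable in $\mathcal L_1$ and in no other $\mathcal L_p$. This cannot happen in a scalar linear time-invariant string, whose $\mathcal L_1$ gain dominates all the others.

Two ideas are borrowed. Writing a nonlinear conservative scheme as a linear one with nonnegative, solution-dependent coefficients is a standard device for conservation laws (Harten, 1983; see also Crandall and Tartar, 1980). The proof of Theorem 3 is an elementary form of discrete maximal regularity (Blunck, 2001).

*Notation:* Signals vanish for $t<0$. We write $\|\cdot\|_p$ for the $\mathcal L_p(\mathbb R)$ norm, $*$ for convolution, and $\phi_-=\max\{-\phi,0\}$. Positive constants $c,C$ may change from line to line.

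## 2. Problem setting

### 2.1 CACC closed-loop platoon model

Vehicles $i=0,\dots,N$ obey

$$\dot v_i=-\alpha v_i+a_i,\qquad \tau_d\dot a_i=-a_i+u_i,\qquad h\dot u_i=-u_i+\chi_i, \tag{1}$$

where $h,\tau_d>0$ and $\alpha\ge0$. The leader's command $\chi_0$ is the input. For $i\ge1$, the spacing error $\xi_i$ and the command $\chi_i$ satisfy

$$\dot\xi_i=v_{i-1}-v_i-h\dot v_i,\qquad \chi_i=k_p\xi_i+k_d\dot\xi_i+\hat u_{i-1}, \tag{2}$$

where $\hat u_{i-1}$ is the received version of $u_{i-1}$. All initial conditions are zero, and all $N$ links are treated alike. Define

$$D(s)=s(s+\alpha)(\tau_ds+1)+k_ds+k_p,\qquad S(s)=\frac{s(s+\alpha)(\tau_ds+1)}{D(s)}.$$

**Assumption 1.** Throughout, $k_p,k_d>0$ and $D$ is Hurwitz.

Let $e_i=\hat u_i-u_i$ be the network-induced error. Equations (1) and (2) give $s(s+\alpha)(\tau_ds+1)\xi_{i+1}=u_i-\chi_{i+1}$. Hence $\xi_{i+1}=-e_i/D(s)$ and

$$u_i=\ell*\chi_i,\qquad \chi_{i+1}=u_i+Se_i,\qquad \ell(t)=h^{-1}e^{-t/h}\mathbf 1_{t\ge0}. \tag{3}$$

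Let $f$ and $g$ be the impulse responses of $1-S$ and $S/s$. Both are bounded and decay exponentially. Moreover, $f(0)=0$, $\dot f(0^+)>0$, and

$$Se=e-f*e=\tfrac{d}{dt}(g*e),\qquad \int f=1,\qquad \int g=\bar\alpha:=\alpha/k_p. \tag{4}$$

We write $\ell_n$ for the $n$-fold convolution of $\ell$, which is a gamma density with mean $nh$.

### 2.2 Network layer

We omit the vehicle index when discussing one link. In Aguilera et al. (2026), the sender waits until the previous packet has arrived and a minimum inter-event time $\bar\tau_m>0$ has elapsed. It then transmits as soon as

$$e^2\ge\sigma(\rho u^2+\dot u^2),\qquad \sigma,\rho>0, \tag{5}$$

or the MATI $\bar\tau_s$ expires. Delays lie in $[0,\bar v]$. The next definition retains only what the trigger enforces.

**Definition 1.** Let $d>0$. A link is *$d$-admissible* if it has nondecreasing sampling times $t_k$ and arrival times $r_k$, with $t_0=r_0=0$ and no finite accumulation point, such that:

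1. $t_k\le r_k\le t_k+d$, and $\hat u=u(t_k)$ on $[r_k,r_{k+1})$;
2. $|u(t_k)-u(s)|^2\le\sigma\big(\rho u(s)^2+\dot u(s)^2\big)$ for almost every $s\in[t_k+d,\,r_{k+1}-d]$.

If packet $k$ is the last one, we set $r_{k+1}=\infty$. A run of the platoon is $d$-admissible if all its links are.

Rule (5) gives $d$-admissible runs with $d=\max\{\bar\tau_m,\bar v\}$, for every delay realization and every MATI, including $\bar\tau_s=\infty$. This remains true if packets are sent early, as with an adaptive threshold $\sigma(t)\in[0,\sigma]$. It also holds for the hybrid model of Aguilera et al. (2026), which resets $e$ to zero on arrival. A $d$-admissible run is $d'$-admissible for every $d'\ge d$.

The accuracy of a link will be measured by

$$\delta=\sqrt{\sigma\rho},\qquad \theta=2d+\sqrt\sigma.$$

## 3. Integral operator modelling

Consider a $d$-admissible link with locally integrable input $\chi$ and output $\chi^+=u+Se$. For almost every $s\in[t_k+d,r_{k+1}-d]$,

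$$|u(t_k)-u(s)|\le\delta|u(s)|+\sqrt\sigma\,|\dot u(s)|. \tag{6}$$

This gives two error bounds, valid for almost every $t$:

$$|e(t)|\le\delta|u(t-d)|+\sqrt\sigma\,|\dot u(t-d)|+\int_{t-2d}^t|\dot u|, \tag{7}$$

$$|e(t)|\le\delta|u(t)|+(2+\delta)\int_{t-\theta}^t|\dot u|. \tag{8}$$

Indeed, they are immediate if the held sample has age at most $2d$ or $\theta$, respectively. Otherwise, use (6) at $s=t-d$ to obtain (7), and average (6) over $[t-d-\sqrt\sigma,t-d]$ to obtain (8). In particular, $\chi\in\mathcal L_p$ implies $e,\chi^+\in\mathcal L_p$. For $\chi\in\mathcal L_1$, (4) gives the conservation law

$$\int\chi^+=\int\chi. \tag{9}$$

We next represent the link, along the given run, by a linear kernel. For any $\zeta>0$, put

$$\lambda=\frac{\ln(1+1/\zeta)}d,\qquad \eta=\Big(1+\delta+\sqrt\sigma\,\big(\lambda+\tfrac1h\big)\Big)e^{3d/h}-1. \tag{10}$$

**Lemma 1.** There are functions $R(t,y)$ and $F(t,y)\in[0,1]$, defined for $0\le y\le t$, such that

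$$\hat u(t)=\int_0^tR(t,y)\ell(t-y)\chi(y)\,dy,\qquad |R-F|\le\eta\big(F+\zeta\mathbf 1_{t-y\ge d}\big). \tag{11}$$

Moreover, $F$ is nondecreasing in $t$, and $F=1$ when $t-y\ge3d$.

*Proof.* Let $t\in[r_k,r_{k+1})$. If $t-t_k<3d$, take $F=\mathbf 1_{y\le t_k}$ and $R=e^{(t-t_k)/h}F$.

Otherwise (6) holds on $[t-2d,t-d]$. There we can write $u(t_k)=(1+b(s))u(s)+c(s)\dot u(s)$, with measurable coefficients satisfying $|b|\le\delta$ and $|c|\le\sqrt\sigma$. The function $w(x)=\lambda\zeta e^{\lambda(x-d)}\mathbf 1_{[d,2d]}(x)$ is a probability density. Its distribution function $W$ satisfies $w=\lambda(W+\zeta)$ on $[d,2d]$. Averaging against $w(t-s)$ and substituting $\dot u=(\chi-u)/h$ gives the representation in (11) with

$$R(t,y)=\int_y^tw(t-s)\Big(1+b(s)-\frac{c(s)}h\Big)e^{(t-s)/h}ds+c(y)w(t-y)e^{(t-y)/h}.$$

The inequality in (11) follows with $F=W(t-y)$.

In both cases $F=1$ for $t-y\ge3d$, and $F$ is nondecreasing on each holding interval. If $F(t,y)>0$ for some $t\in[r_k,r_{k+1})$, then either $y\le t_k$ or $y<t-d<t_{k+1}$. Hence $F(\cdot,y)=1$ from $r_{k+1}$ onward. ∎

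Set $\phi(x)=e^{x/h}f(x)$. By (3) and (4), $\chi^+(t)=\int_0^tP(t,y)\chi(y)\,dy$, where

$$P(t,y)=\ell(t-y)\Big[R(t,y)+\int_y^t\phi(t-s)\big(1-R(s,y)\big)ds\Big]. \tag{12}$$

Since $\int f=1$, we have $\int P(t,y)\,dt=1$ for every $y$.

## 4. Main Results

### 4.1 String stability notion

Aguilera et al. (2026) require each link to have expected $\mathcal L_2$ gain at most one. The trigger alone cannot deliver this, even when no packet is sent early.

**Proposition 1.** Let $\alpha\ge0$ and $0<\delta<1$. Suppose a link follows rule (5) exactly, each packet carries $u(t_k)$, and the MATI is infinite or sufficiently large. Then there are $\chi_0\in\mathcal L_2$ and $c>0$ such that $\|\chi_1\|_2^2\ge\|\chi_0\|_2^2+c$ for every delay sequence in $[0,\bar v]$.

*Proof.* See Appendix D. ∎

**Remark 1.** The dissipation approach meets a related obstruction. For $\alpha>0$, evaluate the matrix inequality of Aguilera et al. (2026, Condition 1) at the equilibrium with unit input and zero network error. Its quadratic form equals $\rho-\epsilon\nu$, so feasibility requires $\epsilon\ge\rho/\nu>0$. Their choice $\epsilon=0$ therefore requires deleting the $\rho$ term. Their MATI-based proof can spare that term, but a proof based on (5) needs it.

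Multiplying pairwise $\mathcal L_2$ gains can thus give only exponential bounds. We consider the whole string instead.

**Definition 2.** For $1\le p\le\infty$, the *worst-case gain* is

$$\mathcal G_p(N)=\sup\ \frac{1}{\|\chi_0\|_p}\Big(\frac1N\sum_{i=1}^N\|\chi_i\|_p^2\Big)^{1/2},$$

where the supremum is over all $d$-admissible runs with $0<\|\chi_0\|_p<\infty$.

The results below hold for every delay realization in $[0,d]$. They therefore hold in expectation under any delay law on that interval, with no independence assumption.

### 4.2 Sufficient conditions and main theorems

The following condition will make the kernel (12) nonnegative.

**Condition 1 (Positivity).** All roots of $D$ have real part less than $-1/h$, and $\phi\ge0$ on $[0,3d]$. With $\zeta=\int_0^d\phi$ and $\eta$ as in (10),

$$\eta(1+\zeta)(1+\|\phi\|_1)+3d\,\|\phi_-\|_\infty\le1. \tag{13}$$

Gains meeting the pole requirement exist whenever $h>3\tau_d/(1+\alpha\tau_d)$, since $D$ can be given a triple root. For such gains and any $\rho$, Condition 1 holds if first $d$ and then $\sigma$ are taken small enough.

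**Theorem 1 (Upper bounds).** Consider a $d$-admissible run, $N\ge1$ and $1\le p\le\infty$.

(a) Under Condition 1, $\|\chi_{i+1}\|_1\le\|\chi_i\|_1$ for all $i$, and $\chi_0\ge0$ implies $\chi_i\ge0$. With $B=2+\|\phi\|_1$,

$$\|\chi_N\|_\infty\le\frac Bh\|\chi_0\|_1,\qquad \|\chi_N\|_p\le\big(1+2B\ln(2B)\,N\big)^{1-1/p}\|\chi_0\|_p.$$

(b) Under Assumption 1 alone, there are $c,C,\varrho_0>0$, depending only on $h,\tau_d,\alpha,k_p,k_d$, such that $\delta+\theta\le\varrho_0$ implies

$$\|\chi_N\|_p\le C\,N^{1-1/p}\exp\!\big(Ne^{-c/(\delta+\theta)}\big)\|\chi_0\|_p.$$

*Proof.* See Appendix A. ∎

In case (a), (8) and $\xi_{i+1}=-e_i/D(s)$ also give $\sup_i\|\xi_i\|_\infty\le C\|\chi_0\|_1$. An integrable maneuver thus produces spacing errors bounded independently of the platoon length.

**Theorem 2 (Lower bound with damping).** Let $\alpha>0$, with any $h,\sigma,\rho>0$ and any gains satisfying Assumption 1. There are $d_0,c,N_0>0$ with the following property. For each $d\in(0,d_0]$ and $N\ge N_0$, there are an input $\chi_0=\mathbf 1_{[0,M]}$ and causal scheduling rules with $t_{k+1}-t_k\ge d$ such that, for all delays in $[0,d]$, the run is $d$-admissible and

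$$\Big(\frac1N\sum_{i=1}^N\|\chi_i\|_p^2\Big)^{1/2}\ge c\,N^{1-1/p}\|\chi_0\|_p\qquad(1\le p\le\infty).$$

*Proof.* See Appendix B. ∎

Admissibility is preserved when $d$ increases, so the two theorems determine the growth rate.

**Corollary 1.** If $\alpha>0$ and Condition 1 holds, then $\mathcal G_p(N)=\Theta(N^{1-1/p})$ as $N\to\infty$, for every $p\in[1,\infty]$.

The mechanism is transport. By (9), the links only redistribute the command in time. Holding a sample while the signal rises sends the unreported part through $1-S$, whose mean lag is $\alpha/k_p$. Repeated holds can therefore delay the leading edge of a long pulse until it has swept up the whole pulse. This lag vanishes when $\alpha=0$.

**Theorem 3 (No damping).** Let $\alpha=0$. The constants

$$\gamma_n=\sup_{\omega>0}\frac{\omega^n|S(j\omega)|}{\sqrt{1+h^2\omega^2}-1},\qquad n=0,1,$$

are finite. If $\delta\gamma_0+\theta\gamma_1<1$, then for every $N$,

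$$\mathcal G_2(N)\le1+\frac{(\gamma_0+\|S\|_{\mathcal H_\infty})(\delta+\theta/h)}{1-\delta\gamma_0-\theta\gamma_1}.$$

*Proof.* See Appendix C. ∎

**Remark 2.** The schedules in Theorem 2 send early packets. The theorem shows that no analysis based only on the triggering inequality can give a smaller exponent. It does not show that rule (5), with constant $\sigma$ and no early packets, attains that exponent. The constants $c$ and $d_0$ from the proof are very small, so the statement is asymptotic.

## 5. Numerical Examples

The values below come from evaluating closed-form expressions. No simulation is used.

### 5.1 A controller with fast poles

Take $h=1$, $\tau_d=0.1$ and $\alpha=0.1$. A triple root of $D$ at $-101/30$ gives $k_p\approx3.816$, $k_d\approx3.300$ and

$$\phi(x)\approx(33.00x-36.48x^2)e^{-2.367x}.$$

This function is positive on $(0,0.9]$, with $\|\phi\|_1<3.1$ and $\|\phi_-\|_\infty<1$. For $d=20$ ms we obtain $\zeta\approx0.0063$ and $\lambda<255$.

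Choose $\sigma=10^{-8}$ and $\rho=10^6$, so that $\delta=0.1$. This is essentially a rule that transmits at a 10% relative error. Then $\eta<0.196$, and the left side of (13) is below $0.87$. The platoon is $\mathcal L_1$ string stable without a MATI, and $\mathcal G_2(N)=\Theta(\sqrt N)$.

### 5.2 Comparing damped and undamped vehicles

Aguilera et al. (2026) use $h=0.6$, $\tau_d=0.1$, $k_p=0.2$, $k_d=0.7$ and $\rho=0.04$. At their value $\alpha=0.1$, the slow poles are near $-0.42\pm0.20j$. Condition 1 fails, so the relevant upper bound is Theorem 1(b).

At $\alpha=0$, put $x=\omega^2$. The inequality $(\sqrt{1+y}+1)^2\le4+2y$ gives

$$\Big(\frac{|S(j\omega)|}{\sqrt{1+h^2\omega^2}-1}\Big)^2\le\frac1{0.36^2}\cdot\frac{4+0.76x+0.0072x^2}{0.04+0.09x+0.86x^2+0.01x^3}.$$

The last fraction is at most $\min\{100,\,9.1/x\}$, so $\gamma_0<27.8$ and $\gamma_1<8.4$. For $\sigma=10^{-4}$ and $d=50$ ms, we get $\delta\gamma_0+\theta\gamma_1<0.98$, and $\mathcal G_2$ is bounded. With the same parameters and any $\alpha>0$, Theorem 2 gives $\mathcal G_2(N)\ge c\sqrt N$ for large $N$.

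## 6. Conclusion

Under a positivity condition, a relative-threshold trigger guarantees $\mathcal L_1$ string stability without a MATI. If the vehicles are also damped, the worst-case $\mathcal L_p$ gain over schedules respecting the trigger has exact order $N^{1-1/p}$. Without damping, a small-gain condition bounds the average energy. Two questions remain open: whether the exponential factor in Theorem 1(b) can be removed for slow poles, and what growth occurs when no packet is sent early.

## Appendix A. Proof of Theorem 1

Both parts use the following estimate.

**Lemma 2.** Let $P_0,\dots,P_{N-1}$ be causal kernels with $|P_i(t,y)|\le B\beta e^{-\beta(t-y)}$, where $B\ge1$ and $\beta>0$. Suppose that each product $\Pi_n=P_{n-1}\cdots P_0$, $n\le N$, has $\mathcal L_1$ gain at most $\Lambda$, where $\Lambda\ge1$. Then $|\Pi_N(t,y)|\le B\beta\Lambda$, and the $\mathcal L_p$ gain of $\Pi_N$ is at most $\Lambda(1+2B\ln(2B)N)^{1-1/p}$.

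*Proof.* The first claim follows from $|P_{N-1}|\le B\beta$ and the $\mathcal L_1$ bound on $\Pi_{N-1}$.

The kernel $\Pi_N$ is also dominated by the $N$-fold convolution of $B\beta e^{-\beta x}\mathbf 1_{x\ge0}$. The mass of this convolution beyond $x_0$ is at most $(2B)^Ne^{-\beta x_0/2}$, which equals one for $x_0=2N\ln(2B)/\beta$. Therefore

$$\int|\Pi_N(t,y)|\,dy\le1+B\beta\Lambda x_0.$$

This bounds the $\mathcal L_\infty$ gain. Riesz–Thorin interpolation completes the proof. ∎

The kernels used below depend on the run. Once the run is fixed, they define linear operators to which Lemma 2 applies.

*Step 1 (Part (a)).* Let $Z$ be the bracket in (12), and put $x=t-y$. If $x\ge3d$, then $F(t,y)=1$, and $1-F(s,y)$ vanishes for $s\ge y+3d$. By (11) and (13),

$$Z\ge1-3d\|\phi_-\|_\infty-\eta(1+\zeta)(1+\|\phi\|_1)\ge0.$$

If $x<3d$, write $F=F(t,y)$ and $\Phi=\int_0^x\phi$. Monotonicity of $F$ gives $R(s,y)\le F+\eta(F+\zeta)$ for $s\le t$. Since $\phi\ge0$ on $[0,x]$,

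$$Z\ge F-\eta\big(F+\zeta\mathbf 1_{x\ge d}\big)+\Phi\big(1-F-\eta(F+\zeta)\big).$$

The right side is affine in $F$, so it suffices to check the endpoints. At $F=1$ it is at least $1-\eta(1+\zeta)(1+\Phi)\ge0$. At $F=0$ it is at least $\Phi(1-\eta-\eta\zeta)\ge0$, because $\zeta\mathbf 1_{x\ge d}\le\Phi$.

Hence $P\ge0$. Since $\int P(t,y)\,dt=1$, its $\mathcal L_1$ gain is one. Also,

$$Z\le\big(1+\eta(1+\zeta)\big)(1+\|\phi\|_1)\le2+\|\phi\|_1.$$

Lemma 2 with $\beta=1/h$ and $\Lambda=1$ proves (a).

*Step 2 (A signed kernel for part (b)).* Fix $\beta>0$ smaller than both $1/h$ and the decay rate of $f$. Assume $\delta+\theta\le1$. By (8) and $\dot u=(\chi-u)/h$,

$$|e|\le q*|\chi|,\qquad q=\delta\ell+\tfrac3h\big(\mathbf 1_{[0,\theta]}+\mathbf 1_{[0,\theta]}*\ell\big).$$

Thus $e(t)=\int b(t)q(t-y)\operatorname{sgn}(\chi(y))\,\chi(y)\,dy$ for some $b$ with $|b|\le1$. Applying $S$, we represent the link by a kernel $\ell(t-y)+\Delta(t,y)$, where

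$$\int\Delta(t,y)\,dt=0,\qquad |\Delta(t,y)|\le Q(t-y),\qquad Q=q+|f|*q.$$

Here $Q(x)\le Ce^{-\beta x}$ and $\int Q(x)e^{\beta x}dx\le\varepsilon:=C(\delta+\theta)$.

*Step 3 (Blocks are almost positive).* Let $\varepsilon$ be small and $m=\lfloor1/(4\varepsilon)\rfloor$, so that $(1+2\varepsilon)^m\le2$. Expand a product of $m$ link kernels. The term with no factor $\Delta$ is $\ell_m$. The terms with exactly $j$ such factors are together dominated by $\binom mj\ell_{m-j}*Q^{*j}$.

Put $\vartheta=\beta h/2<1/2$ and consider the window of lags $|x-mh|\le\vartheta mh$. In this window, for $j\le\vartheta m-1$ and $s\ge0$, the formula for the gamma density gives

$$\frac{\ell_{m-j}(x-s)}{\ell_m(x)}\le\Big(\frac{mh}x\Big)^j\exp\Big(\frac sh-\frac{(m-j-1)s}x\Big)\le2^je^{\beta s}.$$

The terms with $1\le j\le\vartheta m-1$ therefore total at most $\big((1+2\varepsilon)^m-1\big)\ell_m\le\ell_m$ there. Negative mass can come from only two sources.

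- The terms with $j>\vartheta m-1$ have total mass at most $\sum_{j>\vartheta m-1}\binom mj\varepsilon^j\le2^{2-\vartheta m}$.
- Outside the window, $(\ell+Q)^{*m}$ has mass at most $Ce^{-cm}$. Indeed, for $|\gamma|\le\beta$ its integral against $e^{\gamma x}$ is at most twice that of $\ell_m$, so Chernoff's bound for $\ell_m$ applies with a factor two.

The product kernel integrates to one in $t$. Its $\mathcal L_1$ gain is therefore at most $1+Ce^{-cm}$. A product of fewer than $m$ kernels has gain at most $(1+\varepsilon)^m\le2$. For small $\delta+\theta$, Lemma 2 now applies with $\Lambda=2\exp(Ne^{-c/(\delta+\theta)})$. This proves (b). ∎

## Appendix B. Proof of Theorem 2

We construct a cycle of links that lowers an exponential envelope of the signal. Repeating the cycle forces the conserved integral (9) into a short time interval.

Put $\varepsilon=\min\{\delta,1\}/4$. For a large integer $m$, set

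$$J=m^3,\qquad b=m^4,\qquad \kappa=\varepsilon m^{-7},\qquad d_0=m^{-14},$$

so that $\kappa Jb=\varepsilon$. Until $m$ is fixed in Step 4, constants are independent of $m$, $N$, $d\le d_0$ and the delays, and $o(1)$ refers to $m\to\infty$. A quantity is *negligible* if it is $O(m^{-k})$ for every $k$.

We use a moving time frame. Regard $\chi_i$ as a function of $x=t-ih$, and $u_i,\hat u_i,e_i$ as functions of $x=t-(i+1)h$. With $K_n(x)=\ell_n(x+nh)$, (3) becomes $u_i=K_1*\chi_i$ and $\chi_{i+1}=u_i+Se_i$. For $|\gamma|\le1/(2h)$,

$$\int K_n(x)e^{\gamma x}dx=\Big(\frac{e^{-\gamma h}}{1-\gamma h}\Big)^n=e^{O(n\gamma^2)},\qquad \|K_n\|_\infty=O(n^{-1/2}). \tag{B.1}$$

An *envelope* is a positive multiple $E$ of $e^{\kappa x}$. All estimates are uniform in this multiple. If $|\chi|\le CE$, then $|u|,|\dot u|\le CE$.

*Step 1 (Two kinds of link).* A *periodic link* transmits every $d$ seconds. It is $d$-admissible and satisfies $|e(t)|\le\int_{t-2d}^t|\dot u|$. For $n\le m^9$ we have $n(\kappa^2+d)=O(m^{-5})$. By induction and (B.1), $n$ periodic links therefore map an input with $|\chi|\le CE$ to

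$$K_n*\chi+O(nd)E. \tag{B.2}$$

A *clipping link* uses a right-continuous staircase $z$. This staircase is obtained by sampling and holding $AE$ on a lattice of spacing $Jb$, for some $A\in[1/2,2]$. Thus $cE\le z\le AE$. The link transmits at the first time $t\ge t_k+d$ in the closed set $\mathcal C=\{|u|\le z\}$. This rule is causal. Suppose that

$$|u|\le z\ \text{on the lattice},\qquad |u|\le e^{2\varepsilon}z\ \text{ and }\ |\dot u|\le CE\ \text{ everywhere}. \tag{B.3}$$

Let $u^\circ=\max\{-z,\min\{u,z\}\}$. We claim that the link is $d$-admissible and that

$$K_1*S(\hat u-u^\circ)=O(d)E. \tag{B.4}$$

A component of the complement of $\mathcal C$ contains no lattice point. On it, $z$ and the sign of $u$ are constant, and $|u|=z$ at its left endpoint. Hence $u^\circ(t)=u(s(t))$, where $s(t)$ is the last point of $\mathcal C$ up to $t$. For $t\in[t_k,t_{k+1})$ we have $s(t)\in[t_k,t_k+d]$, so

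$$|u(t_k)-u^\circ(t)|\le CdE(t). \tag{B.5}$$

On $[t_k+d,t_{k+1})$ we have $|u|>z\ge cE$. There, for large $m$,

$$|u(t_k)-u(t)|\le(1-e^{-2\varepsilon}+Cd)|u(t)|\le\delta|u(t)|.$$

Since $r_{k+1}-d\le t_{k+1}$, this proves admissibility.

Bound (B.5) extends to $t\in[t_{k+1},r_{k+1})$ unless a lattice point lies in $[t-d,t]$. Thus $|\hat u-u^\circ|\le CdE$ except on one interval of length $d$ per lattice point, where $|\hat u-u^\circ|\le CE$. The kernel $K_1-K_1*f$ is bounded and decays exponentially, so (B.4) follows.

*Step 2 (Kernel estimates).* Let $I=[-m^{2/3},m^{2/3}]$, and define

$$f_0=(K_m*f)\mathbf 1_I,\qquad g_0=(K_m*g)\mathbf 1_I.$$

For $x\in I$, $t=mh+x$ and $s\ge0$,

$$K_m(x-s)/K_m(x)=\max\{1-s/t,0\}^{m-1}e^{s/h}.$$

Uniformly in $x\in I$, this ratio is at most $e^{o(1)s}$ and tends to one on bounded sets of $s$. Hence $(K_m*f)/K_m\to1$ and $(K_m*g)/K_m\to\bar\alpha>0$ uniformly on $I$. In particular, $f_0,g_0\ge0$ for large $m$.

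Write $K_m=K_1*K_{m-1}$ and apply (B.1) with $\gamma=\pm m^{-1/2}$. This gives $K_m(x)\le Ce^{-|x|/\sqrt m}$, and the same bound follows for $|K_m*f|$ and $|K_m*g|$. The tails outside $I$ are therefore negligible. This remains true when they are weighted by $e^{\kappa|x|}$, whether they are integrated or summed over a lattice of spacing $Jb$.

Consequently, $\int f_0=1$ and $\int g_0=\bar\alpha$ up to negligible errors. Also $\|g_0\|_\infty=O(m^{-1/2})$ by (B.1). Since $1-S(\kappa)=1-\bar\alpha\kappa+O(\kappa^2)$,

$$f_0*E=\big(1-\bar\alpha\kappa+O(m^{-13})\big)E. \tag{B.6}$$

*Step 3 (One cycle lowers the envelope).* A cycle has $n_c=Jm+m^9+1$ links, numbered from zero. Links $0,m,\dots,(J-1)m$ are clipping links, and the others are periodic. Put

$$A_j=(1+m^{-9})(1-\bar\alpha\kappa+3m^{-9})^j,\qquad A_j'=(1+2m^{-9})A_j.$$

Both are $1+o(1)$, uniformly for $0\le j\le J$. Link $jm$ uses the staircase $z_j$ obtained from $A'_jE$ on the lattice $X_j=jb+Jb\,\mathbb Z$. The lattices $X_0,\dots,X_{J-1}$ partition $b\mathbb Z$.

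We claim that if the input of the cycle satisfies $|\chi|\le E$, then all its links are admissible and its output satisfies

$$|\chi_{\rm out}|\le(1-c_0m^{-4})E,\qquad c_0=\tfrac12\bar\alpha(\varepsilon-1+e^{-\varepsilon})>0. \tag{B.7}$$

Define $B_0=0$ and $B_{j+1}=f_0*B_j+g_0*\mathrm dz_j$. The measure $\mathrm dz_j$ has an atom $A_j'(1-e^{-\varepsilon})E(y)$ at each $y\in X_j$. Thus $B_j$ is a sum of nonnegative bumps, one for each $y\in X_0\cup\dots\cup X_{j-1}$. By Step 2, the bump at $y$ has

- support within $Jm^{2/3}=o(b)$ of $y$;
- height $O(m^{-1/2})E(y)$;
- mass $(1+o(1))\bar\alpha(1-e^{-\varepsilon})E(y)$.

The bumps are disjoint and $\kappa b\to0$, so $B_j=o(1)E$. For $j<J$, $B_j$ vanishes on $X_j$.

Let $u^{(j)}$ be the signal $u$ on link $jm$. We prove by induction that

$$|u^{(j)}|\le A_jE+B_j,\qquad |\dot u^{(j)}|\le CE. \tag{B.8}$$

The case $j=0$ follows from (B.1). If (B.8) holds for some $j<J$, the properties of $B_j$ imply (B.3), so link $jm$ is admissible. Since $|u^{(j)}|\le2E$ and $E$ is increasing, we have $|e|\le4E$. The output of this link is therefore bounded by $(6+4\|f\|_1)E$. By (B.2), the derivative bound in (B.8) then holds for $j+1$, with a constant independent of $j$.

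Equations (4), (B.2) and (B.4) give

$$u^{(j+1)}=K_m*u^\circ+(K_m*f)*(u^{(j)}-u^\circ)+O(m^{-13})E.$$

Put $V=A_j'E+B_j$. Both $z_j$ and $|u^{(j)}|$ are at most $V$, and $V\le2E$. Hence $|u^\circ|\le z_j$ and $|u^{(j)}-u^\circ|\le V-z_j$. Using $z_j-f*z_j=g*\mathrm dz_j$ and absorbing negligible tails, we obtain

$$\begin{aligned}|u^{(j+1)}|&\le K_m*z_j+f_0*(V-z_j)+O(m^{-13})E\\&=f_0*V+g_0*\mathrm dz_j+O(m^{-13})E\\&\le A_{j+1}E+B_{j+1}.\end{aligned}$$

The last line uses (B.6). This completes the induction.

Now put $n=m^9$. By (B.2), the remaining links give

$$\chi_{\rm out}=K_n*u^{(J)}+O(m^{-5})E.$$

Since $J\kappa=\varepsilon/b$, (B.1) yields

$$K_n*(A_JE)=\big(1-\bar\alpha\varepsilon/b+O(m^{-5})\big)E.$$

To estimate $K_n*B_J$, let $H(x)=K_n(x)e^{-\kappa x}$, so that $(K_n*B_J)/E=H*(B_J/E)$. The function $H$ is unimodal, with integral $1+o(1)$ and maximum $O(m^{-9/2})=o(1/b)$. For any partition of $\mathbb R$ into intervals of length $b$, the suprema of $H$ over these intervals sum to at most

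$$b^{-1}\int H+2\|H\|_\infty=(1+o(1))/b.$$

Each interval of length $b$ centered on $b\mathbb Z$ carries mass $(1+o(1))\bar\alpha(1-e^{-\varepsilon})$ of $B_J/E$. Therefore

$$K_n*B_J\le(1+o(1))\frac{\bar\alpha(1-e^{-\varepsilon})}b\,E.$$

Adding the two contributions proves (B.7) for large $m$.

*Step 4 (Concentration).* Take $\chi_0=\mathbf 1_{[0,M]}$, with $M$ chosen below. Use $k_1=\lfloor N/n_c\rfloor$ consecutive cycles, and make any remaining links periodic. Cycle $k$ uses the envelope $E_k(x)=(1-c_0m^{-4})^ke^{\kappa x}$. Since $\chi_0\le E_0$, Step 3 shows that the run is admissible and that $|\chi_{kn_c}|\le E_k$ for $k\le k_1$.

Put $Y_k=\|E_k\chi_{kn_c}\|_\infty$, so that $Y_0=e^{\kappa M}$. By (9),

$$M\le\int\min\{E_k,\,Y_k/E_k\}\,dx=\frac{2\sqrt{Y_k}}\kappa. \tag{B.9}$$

We next bound $Y_k$ from above. Consider any link in a cycle with envelope $E$. If the sample held at time $t$ has age at most $2d$, then $|e(t)|\le\int_{t-2d}^t|\dot u|$. Otherwise the link is a clipping link and $t-d\notin\mathcal C$. In that case $E(t)\le C\|u\|_\infty$ and $|e(t)|\le2\|u\|_\infty$. Combining the two cases,

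$$\|Ee\|_\infty\le Cd\,\|E\chi\|_\infty+C\|u\|_\infty^2.$$

By (B.1) and the exponential decay of $f$,

$$\|E\chi^+\|_\infty\le\big(1+O(m^{-14})\big)\|E\chi\|_\infty+C\|u\|_\infty^2.$$

Over a cycle, the multiplicative factors amount to $1+O(m^{-5})$. Passing from $E_k$ to $E_{k+1}$ contributes the factor $1-c_0m^{-4}$. We now fix $m$ large enough for all the preceding estimates, and obtain

$$Y_{k+1}\le\vartheta Y_k+C\sum_{i=kn_c}^{(k+1)n_c-1}\|u_i\|_\infty^2,\qquad \vartheta=1-\tfrac12c_0m^{-4}. \tag{B.10}$$

Choose $M=k_1\ln(1/\vartheta)/(2\kappa)$, which is of order $N$. Then $\vartheta^kY_0\le1$ for $k\ge k_1/2$. Iterate (B.10), sum over $k_1/2\le k\le k_1$, and use (B.9). For large $N$ this gives

$$\frac{C}{1-\vartheta}\sum_{i=0}^{N-1}\|u_i\|_\infty^2\ge\frac{k_1}2\Big(\frac{\kappa^2M^2}4-1\Big)\ge cN^3.$$

We have $\|u_0\|_\infty\le1$, and Hölder's inequality gives $\|u_i\|_\infty\le\max\{1,1/h\}\|\chi_i\|_p$. Hence $N^{-1}\sum_{i=1}^N\|\chi_i\|_p^2\ge cN^2$. Since $\|\chi_0\|_p=M^{1/p}\le CN^{1/p}$, the theorem follows. ∎

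## Appendix C. Proof of Theorem 3

For $\alpha=0$, $S$ is bounded on the imaginary axis and has a double zero at the origin. Hence $\gamma_0$ and $\gamma_1$ are finite.

Put $L(s)=1/(hs+1)$. Iterating (3) gives

$$u_i=L^{i+1}\chi_0+\sum_{k<i}L^{i-k}Se_k,\qquad \sum_{k\ge1}|L(j\omega)|^k=\frac1{\sqrt{1+h^2\omega^2}-1}.$$

For a sequence of signals, write $[x]=\big(N^{-1}\sum_{i=0}^{N-1}\|x_i\|_2^2\big)^{1/2}$. Apply Young's convolution inequality in the vehicle index at each frequency, and then Plancherel's theorem. This yields

$$[u]\le\|\chi_0\|_2+\gamma_0[e],\qquad [\dot u]\le h^{-1}\|\chi_0\|_2+\gamma_1[e].$$

By (7), $[e]\le\delta[u]+\theta[\dot u]$, and all these quantities are finite. Therefore

$$[e]\le\frac{\delta+\theta/h}{1-\delta\gamma_0-\theta\gamma_1}\|\chi_0\|_2.$$

The claim follows from $\chi_{i+1}=u_i+Se_i$. ∎

## Appendix D. Proof of Proposition 1

Let $u$ be the symmetric triangular pulse of height one on $[0,2W]$, and take $\chi_0=u+h\dot u$. Put $d=\max\{\bar\tau_m,\bar v\}$ and suppose $\bar\tau_s>2W+d$. By (5), $\hat u$ vanishes after time $2W+2d$. Its total variation is at most $2$, so that of $e$ is at most $4$. By (3) and (4),

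$$\|\chi_1\|_2^2-\|\chi_0\|_2^2=\|Se\|_2^2-2\int\dot u\,(g*e)-\frac{2h^2}W. \tag{D.1}$$

*Step 1 (Cross term).* Let $e^0$ be the error for the same sampling times and zero delays. Then $\|e-e^0\|_1\le2d$ and $\|g*e-\bar\alpha e\|_1\le4\int t|g(t)|\,dt$. Moreover,

$$-\int\dot u\,e^0=\tfrac12\sum_k\big(u(t_{k+1})-u(t_k)\big)^2\ge0.$$

Since $|\dot u|\le1/W$ and $\bar\alpha\ge0$, we obtain $-2\int\dot u\,(g*e)\ge-C/W$.

*Step 2 (An isolated jump).* For large $W$, some packet on the rising edge has $u(t_k)\ge(1-\delta)/2$. Otherwise, shortly before time $W$, the sender would be free to transmit and the error would exceed $\delta u+\sqrt\sigma/W$, contradicting rule (5).

By (5), this packet differs from the previous one by at least $j_0=\delta(1-\delta)/2$. It differs from the next one by at least $\delta u(t_k)/(1+\delta)\ge j_0/2$. Both are therefore sent at least $j_0W/2$ seconds away from $t_k$.

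The function $f*e$ is Lipschitz with constant $\|\dot f\|_1$, because $f(0)=0$ and $|e|\le1$. Thus, for large $W$, $Se=e-f*e$ jumps by at least $j_0$ at $r_k$ and is Lipschitz with constant $1+\|\dot f\|_1$ on a unit interval on each side. Hence $\|Se\|_2^2\ge c>0$, uniformly in $W$ and the delays. Taking $W$ large in (D.1) completes the proof. ∎
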